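# Universality of rank two structures in homogenization of elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank structured solvers for elliptic problems with rapidly changing coefficients assume that the coefficient is a short sum of products of univariate functions. We study what this assumption implies on the macroscopic level. In the unit cube of any dimension $d\ge2$, every Hölder continuous field of symmetric positive definite matrices is a homogenized limit of scalar coefficients $\lambda+a_1(x_1)\cdots a_d(x_d)$, whose contrast is bounded by a constant depending on the field. Hölder continuity is the exact threshold. For every concave modulus of continuity that is not of Hölder type, some scalar field with this modulus is not a limit of scalar coefficients of bounded rank and contrast. For $d=2$ and fixed rank $R\ge8$, the contrast needed to attain a normalized ball of scalar $C^\alpha$ fields is of order $\alpha^{-2}$, up to a factor $\log^2(2/\alpha)$. As a consequence, for $d=2$ the exponent in the elementary bound $O(r^{-1})$ for the rank $r$ approximation of the solution in $L^2$ cannot be improved by an amount independent of the contrast, even for coefficients of rank two.

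## 1. Introduction

Materials with many small cells are expensive to simulate on a grid that resolves every cell. Tensor methods reduce this cost if the material is described by a few functions of one variable. Khoromskij and Repin [9] developed such a method for the problem
$$-\operatorname{div}(a\nabla u)=f\quad\text{in }\Omega=(0,1)^d,\qquad u\in H^1_0(\Omega).\tag{1.1}$$
Their iteration has an explicit contraction factor and inverts only a simplified operator. The homogenized operator is one of the proposed choices. The low cost of the method rests on a further expectation, namely that the solution inherits low rank from the data. In [9] this is supported by experiments with $a=C+a_1(x_1)a_1(x_2)$, with the warning that it is not guaranteed in general.

It is natural to try to complete this theory by deducing from the rank of $a$ that the averaged operator and the solution are simple. We show that this is impossible without further restrictions on the contrast or on the factors.

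Let $d\ge2$. A function has *rank at most* $R$ if it is a sum of $R$ products $a_1(x_1)\cdots a_d(x_d)$ of bounded measurable functions. A *field* is a measurable symmetric matrix function on $\Omega$ that is bounded and uniformly positive definite. Scalars are identified with multiples of the unit matrix $\mathbb I$. Fields $A^{(n)}$ with common bounds *H-converge* to $A$ if, for every $f\in H^{-1}(\Omega)$, the corresponding solutions of (1.1) converge weakly in $H^1_0(\Omega)$ to the solution with coefficient $A$.

We denote by $\mathcal G(R,K)$ the set of H-limits of sequences of scalar coefficients of rank at most $R$ with values in a common interval $[\lambda,K\lambda]$, $\lambda>0$. The number $K\ge2$ is the *contrast*. Limits of rank one coefficients are diagonal and have entries of rank one (see (2.2) below). For higher ranks we prove the following.

1. Every Hölder continuous field belongs to $\mathcal G(2,K)$ for some $K$. It suffices to use coefficients
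$$a(x)=\lambda+a_1(x_1)\cdots a_d(x_d),\qquad a_p>0.\tag{1.2}$$
2. If a concave modulus of continuity $\omega$ is not $O(t^\alpha)$ for any $\alpha>0$, then some scalar field with modulus $\omega$ belongs to no $\mathcal G(R,K)$.
3. Let $d=2$ and $0<\alpha\le1$. Let $K_R(\alpha)$ be the infimum of those $K$ for which $\mathcal G(R,K)$ contains all scalar $F$ with
$$1\le F\le2,\qquad |F(x)-F(x')|\le|x-x'|^\alpha.\tag{1.3}$$
Then, with absolute constants,
$$\frac{c}{\alpha^2\log^2(2R)}\le K_R(\alpha)\le\frac{C\log^2(2/\alpha)}{\alpha^2}\qquad(R\ge8).\tag{1.4}$$
For $2\le R<8$ the lower bound remains valid, and there is an upper bound polynomial in $1/\alpha$.

The closest earlier result is the theorem of Marino and Spagnolo [11] that every field is a limit of scalar coefficients. Constructions of that type select a microstructure separately in each small cube, so the rank grows with the number of cubes. The local description of G-closures [15] concerns pointwise constraints and does not apply to a bound on the rank. In (1.2), the oscillations in $x_1$ must be the same for all values of the other variables.

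Positive results on ranks of solutions require different assumptions. They cover Laplace type operators [2], coefficients that are constant on a given partition [3], and analytic coefficients with a fixed number of separated periodic scales [8]. Recent computations with multiscale coefficients can be found in [7]. Kressner and Uschmajew [10] obtained algebraic decay of singular values for well conditioned operators of low Kronecker rank. None of these works describes the homogenized limits of coefficients of bounded rank.

The idea of our construction is to use layers as switches. Layers normal to $x_1$ encode the binary digits of $x_1$, and layers normal to $x_d$ store the values of the desired field. Each digit disconnects one half of the stored values. One such selection distorts the values very little, and Hölder continuity allows us to correct the distortion exactly, with a contrast independent of the number of digits. Two ingredients are borrowed. The alternating addition of good and poor conductors comes from the laminates of Milton [13] and Faraco [4]. The evaluation of Boolean formulas by series–parallel networks is classical (see [6] for a quantitative version).

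In Sect. 2 we describe laminates by tables and reduce finite tables to the form (1.2). The switching structure is built in Sect. 3, and Sect. 4 deduces statement 1 and the upper bounds. Sect. 5 contains the lower bounds. In Sect. 6 we return to modulated periodic coefficients and to the rank of the solution.

## 2. The lamination method

### 2.1. Tables

We use three standard properties of H-convergence [1, 14].

**(H1)** On fields with fixed bounds it is compact and metrizable, and it follows from convergence almost everywhere.

**(H2)** It is local: convergence in $\Omega$ is equivalent to convergence in each box of a finite partition. It is also independent of boundary conditions: if $A^{(n)}$ H-converges to $A$, $v_n\rightharpoonup v$ in $H^1$, and $\operatorname{div}A^{(n)}\nabla v_n=0$, then $A^{(n)}\nabla v_n\rightharpoonup A\nabla v$.

**(H3)** Put
$$\widehat A=\Big(\frac1{A_{11}},\ \frac{A_{1j}}{A_{11}},\ A_{ij}-\frac{A_{i1}A_{1j}}{A_{11}}\Big)_{i,j\ge2}.\tag{2.1}$$
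If $Y(x,t)$ is 1-periodic in $t$ and continuous in $x$ uniformly in $t$, then $Y(x,x_1/\epsilon)$ H-converges as $\epsilon\to0$ to the field with $\widehat A(x)=\int_0^1\widehat Y(x,t)\,dt$.

For example, consider products of factors $a^{(n)}_p(x_p)$ with common positive bounds. Applying (H2) to the primitives of $1/a_p^{(n)}$ gives the well known formula for the limit. It is diagonal, with
$$A_{pp}=\big(\lim 1/a_p^{(n)}\big)^{-1}\prod_{q\ne p}\lim a_q^{(n)},\tag{2.2}$$
where the limits are weak-$*$ limits along a subsequence.

A *table* is a map $A$ from a product of sets $X_1\times\dots\times X_d$ to diagonal matrices, with uniform positive upper and lower bounds. Elements of $X_p$ are *labels* of direction $p$. The *fields of the table* are the functions $A(\phi_1(x_1),\dots,\phi_d(x_d))$ with step functions $\phi_p:(0,1)\to X_p$. One table *generates* another if the H-closure of the fields of the first contains the fields of the second. By (H1) this relation is transitive.

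To *mix* finitely many labels of direction $p$, with nonnegative weights of sum one, means to adjoin a new label of this direction. For each choice of existing labels in the other directions, its entries are
$$\text{the harmonic mean for }A_{pp},\qquad\text{the arithmetic mean for }A_{qq},\ q\ne p.\tag{2.3}$$
The old table generates the enlarged one. Indeed, wherever $\phi_p$ equals the new label, we replace it by a rapid alternation of the mixed labels and apply (H2) and (H3). Notice that the order of successive mixings matters.

A family of fields is *finitely generated* if it lies in the H-closure of the fields of one finite table. Such families can be patched together. Suppose that $m$ finite tables are given, and let $\Omega$ be partitioned into $m$ sets $U^i=U^i_1\times\dots\times U^i_d$, where each $U^i_p$ is a finite union of intervals. Form a finite table whose label of direction $p$ consists of a label from each given table and a subset of $\{1,\dots,m\}$. If the $d$ subsets have exactly one common element $i$, use the entry of the $i$-th table. Otherwise use $\mathbb I$. Assigning the subset $\{i:x_p\in U^i_p\}$ to $x_p$ and using (H2), we obtain the following fact.

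**Lemma 2.1.** *Let $\mathcal F_1,\dots,\mathcal F_m$ be finitely generated. Then the family of all fields that agree with a member of $\mathcal F_i$ on $U^i$, $i=1,\dots,m$, for some partition of the above type, is finitely generated.*

### 2.2. Reduction to rank two

We now show that tables of the form (1.2) generate all finite tables. First we reproduce a prescribed pattern of large and small entries.

Let $P_1,\dots,P_d:\{1,\dots,m\}^d\to\{0,1\}$ and $T\ge2$. Start from the scalar table $T^{-1}(1+u_1\cdots u_d)$, whose labels $u_p$ are the powers of $T$ used below. The sign $\asymp$ denotes two-sided bounds with constants depending only on $m$ and $d$. Put
$$n=(m+1)^d,\qquad D=2n,\qquad e_p(i)=i(m+1)^{p-1}.$$
Fix $p$ and $i$. For $0\le r\le n$, set $\pi_r=P_p(i_1,\dots,i_d)$ if $r=\sum_{q\ne p}e_q(i_q)$ for a tuple in $\{1,\dots,m\}^d$ with $i_p=i$. Such a tuple is unique. If there is none, set $\pi_r=0$. The numbers $w_r=2r+2\pi_r$ satisfy
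$$w_0=0,\qquad 0\le w_{r+1}-w_r\le4.\tag{2.4}$$

We adjoin first all *bonds* and then all *nodes*, defined as follows.

- The bond $B_p(i)$ mixes the labels $u_p=T^{-(d-1)D-4r}$, $0\le r\le n$, with weights proportional to $T^{-w_r}$.
- The node $N_p(i)$ mixes $u_p=T^{D+4e_p(i)}$, with weight $T^{-2e_p(i)}$, and $u_p=T^D$.

Fix $\mathbf i=(i_1,\dots,i_d)$ and choose $B_p(i_p)$ or $N_p(i_p)$ in each direction. If only nodes are chosen, all initial entries involved are at least $T$. If at least two bonds are chosen, then $u_1\cdots u_d\le T^{4n-dD}\le1$, so all of them lie in $[T^{-1},2T^{-1}]$. Mixing preserves these bounds.

Suppose that the only bond is in direction $p$. Then $u_1\cdots u_d=T^{4(j-r)}$, where $j=\sum_{q\in S}e_q(i_q)$ and $S$ is the set of nodes that take their larger label. After mixing the bond, the $pp$ entry is
$$\asymp\Big(\sum_rT^{1-w_r-4(j-r)_+}\Big)^{-1}\asymp T^{w_j-1},$$
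because by (2.4) the term $r=j$ is the largest. The nodes average these values with weights $\asymp T^{-2j}$. We have $\pi_j=0$ unless $S$ contains all $q\ne p$, so the result is $\asymp T^{2P_p(\mathbf i)-1}$.

Finally, for $p=1,\dots,d$ in turn, mix $B_p(i)$ and $N_p(i)$ with equal weights and call the result $i$. Up to a factor $2^d$, the $pp$ entry at $\mathbf i$ is obtained by taking a minimum in direction $p$ and maxima in the other directions. Choosing nodes in all directions $q\ne p$ bounds it from below, and choosing the bond in direction $p$ bounds it from above. Hence
$$A_{pp}(\mathbf i)\asymp T^{2P_p(\mathbf i)-1},\qquad p=1,\dots,d.\tag{2.5}$$

To obtain exact values, consider a table with finite $X_1,\dots,X_{d-1}$ and entries in $[1/L,L]$. Mixing in direction $d$ is linear in $(A_{11},\dots,A_{d-1,d-1},1/A_{dd})$. In these coordinates a label of direction $d$ is a point of the cube $[1/L,L]^N$, where $N=d\,|X_1|\cdots|X_{d-1}|$.

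Apply (2.5) with $m=2^N$ and $T=CL$, identifying $X_1,\dots,X_{d-1}$ with subsets of $\{1,\dots,m\}$. We can choose the patterns so that, for every set $S$ of coordinates, some label of direction $d$ is at least $L$ on $S$ and at most $1/L$ outside $S$. Given a linear functional, let $S$ be the set of its positive coefficients. Its value at the corresponding label is at least its maximum on the cube. Therefore the convex hull of these labels contains the cube, and we arrive at the following result.

**Theorem 2.2.** *A table with finite $X_1,\dots,X_{d-1}$ and entries in $[1/L,L]$, $L\ge2$, is generated by a finite scalar table $\lambda+u_1\cdots u_d$, $u_p>0$, with values in $[\lambda,L^\kappa\lambda]$. The exponent $\kappa$ depends only on $d$ and $|X_1|,\dots,|X_{d-1}|$. In particular, every finitely generated family consists of H-limits of coefficients (1.2) with common bounds.*

## 3. Selection of the microstructure

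This section is purely algebraic. Fix a direction $q<d$. Call its labels *columns*, and call the labels of direction $d$ *rows*. By (2.3), the quantities $A_{qq}$ and $1/A_{dd}$ obey the same rule: mixing columns takes harmonic means, and mixing rows takes arithmetic means. We study one positive matrix subject to this rule.

There are four initial columns $[0],[1],[+],[-]$. The initial entries lie in $[\delta/4,2L]$, where $L\ge2$ is chosen later and $\delta=1/L$. Our aim is to produce $2^k$ columns and a row with prescribed values at these columns.

Every mixed column has a *composition* $\mu$, the probability vector of the total weights of the initial columns in it. The entry of an initial row at this column is the harmonic mean of its four initial entries with weights $\mu$.

A *scheme of depth* $k$ consists of a finite set of initial rows and a finite sequence of mixings with fixed weights. It produces *working columns* $y\in\{0,1\}^k$, all of uniform composition, and an *output row*. It *realizes* a function $g$ on $\{0,1\}^k$ if, for a suitable initial matrix, the output row equals $L$ at the initial columns and $g(y)$ at each column $y$.

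### 3.1. Auxiliary rows

Suppose that the current working columns have a common composition $\mu$ with $\mu_+=\mu_-\ge1/4$. Let
$$z_0,z_1\in[\delta,2L],\qquad\delta\le c\le\min\{z_0,z_1,L\}.$$
Take two unused initial rows with entries $(z_0,z_1,L\pm\tau,L\mp\tau)$, where
$$\frac{\mu_0}{z_0}+\frac{\mu_1}{z_1}+\frac{2L\mu_+}{L^2-\tau^2}=\frac1c.\tag{3.1}$$
The left side is at most $1/c$ for $\tau=0$ and at least $1/\delta$ for $\tau=L-\delta/4$. Thus (3.1) has a unique solution between these values. Solving (3.1) for $\tau^2$ shows that $\tau^2$ is Lipschitz in $c$, with a constant depending only on $L$.

Now mix the two rows with equal weights. The new row equals $(z_0,z_1,L,L)$ at the initial columns and $c$ at all working columns. We call it the *filler* $(z_0,z_1;c)$.

The scheme of depth $0$ mixes the four columns equally and outputs a filler $(L,L;c)$. It realizes every constant $c\in[\delta,L]$.

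### 3.2. Adding one digit

Take two copies of the scheme of depth $k$ with common columns. Suppose that their output rows, indexed by $t=0,1$, realize $g_0$ and $g_1$. Put $\ell=\lceil2\log_2L\rceil$ and let $0<\eta\le1/16$. The scheme of depth $k+1$ is completed in four steps.

*Step 1.* Repeat the following $\ell$ times. Mix row $t$ equally with the filler having $z_t=L$, $z_{1-t}=\delta$, $c=\delta$. Then replace each working column $y$ by the mixture $\frac12y+\frac14[+]+\frac14[-]$.

The working columns keep a common composition with $\mu_0=\mu_1$ and $\mu_+=\mu_-\ge1/4$. One repetition changes their entries by the map
$$S(\xi)=\Big(\frac1{\xi+\delta}+\frac\delta2\Big)^{-1}.$$
At the end, row $t$ equals $v_t=S^\ell(g_t(y))$ at $y$ and $L$ at $[t],[+],[-]$. At $[1-t]$ it equals $\zeta=\delta+2^{-\ell}(L-\delta)\le2\delta$.

*Step 2.* For $s=0,1$, form the columns $sy=\frac12y+\frac12[s]$. Then mix the two rows equally. The entry at $sy$ is
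$$W=\frac{v_s}{1+\delta v_s}+\frac{\zeta v_{1-s}}{\zeta+v_{1-s}}.\tag{3.2}$$
The second term is at most $2\delta$, so the digit $s$ has switched off row $1-s$. The entries at the initial columns are $z=(\frac{L+\zeta}2,\frac{L+\zeta}2,L,L)$.

*Step 3.* Let $\mu^s$ be the composition of $sy$. Replace $sy$ by the mixture that gives weight $1/4$ to $sy$ and weight $(1-\mu^s_i)/4$ to each $[i]$. The composition becomes uniform, and the entry becomes
$$\frac{4W}{1+\beta W},\qquad\beta=\sum_i\frac{1-\mu_i^s}{z_i}\le6\delta.$$
Since $z_0=z_1$, the number $\beta$ does not depend on $s$.

*Step 4.* Mix this row, taken with weight $\nu=(1-\eta)/4$, with a filler $(z',z';c)$. Choose $z'\in[L,2L]$ so that all entries at the initial columns become $L$. Since $c\in[\delta,L]$ is free, $\gamma=(1-\nu)c$ can be any number in $[\delta,L/2]$.

Write $W/(1+\beta W)=\Psi(g_s(y),g_{1-s}(y))$. We have shown that the new scheme realizes
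$$g(sy)=(1-\eta)\Psi\big(g_s(y),g_{1-s}(y)\big)+\gamma,\qquad\gamma\in[\delta,L/2].\tag{3.3}$$

### 3.3. Correction of the distortion

We now solve (3.3) for $g_0$, $g_1$ and $\gamma$. Let $\|\cdot\|$ be the maximum norm. Let $\operatorname{osc}_jg$ be the maximum of $|g(y)-g(y')|$ over words with the same first $j$ digits. Fix $0<\alpha\le1$, $b\ge2$, $M\ge1$, and put
$$[g]=\max_{0\le j\le k}2^{\alpha j}\operatorname{osc}_jg,\qquad\sigma=\frac1{bM},\qquad\eta=\frac{\sigma\alpha}8,$$
$$\mathcal H_k=\{g:\{0,1\}^k\to\mathbb R\ :\ b^{-1}+\sigma[g]\le g\le b-\sigma[g]\}.$$

On $[1/(2b),2b]$ we have $S(\xi)=\xi+O(\delta)$ and $S'(\xi)=1+O(\delta)$, with constants depending on $b$. If $\ell\delta$ is small, the first $\ell$ iterates of a point of $[1/b,b]$ stay in this interval. Then $S^\ell$ differs from the identity by $O(\ell\delta)$ in $C^1[1/b,b]$. The second term of (3.2) is $O(\delta)$ in $C^1$, and the remaining maps are $O(\delta)$-close to the identity in $C^1$. Hence we can fix
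$$L\le C(b,M)\,\alpha^{-1}\log(2/\alpha)\tag{3.4}$$
so that $\delta\le\eta/(2b)$ and
$$|\Psi(\xi,\xi')-\xi|+|\partial_\xi\Psi-1|+|\partial_{\xi'}\Psi|\le\frac\eta{2b}\qquad\text{on }[1/b,b]^2.$$

On this square, the function
$$E(\xi,\xi')=\xi-(1-\eta)\Psi=\eta\xi+(1-\eta)(\xi-\Psi)$$
takes values in $[\delta,L/2]$ and is $2\eta$-Lipschitz in the maximum norm. Extend $E$ to $\mathbb R^2$ by projecting each argument onto $[1/b,b]$. This preserves both properties.

Let $g\in\mathcal H_{k+1}$ and let $y^*$ be the zero word. Consider the equation
$$G=g+\mathcal EG-(\mathcal EG)(y^*),\qquad(\mathcal EG)(sy)=E\big(G(sy),G((1-s)y)\big).\tag{3.5}$$
Its right side is a contraction with factor $4\eta$, so there is a unique solution. Changing the first digit of two words preserves the length of their common prefix. Therefore $\operatorname{osc}_j\mathcal EG\le2\eta\operatorname{osc}_jG$ for all $j$, and
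$$(1-2\eta)[G]\le[g],\qquad\|G-g\|\le2\eta[G].$$

Put $g_t(y)=G(ty)$. Then $[g_t]\le2^{-\alpha}[G]$. Since $2\eta(1+\sigma)\le\sigma\alpha/2\le\sigma(1-2^{-\alpha})$, we obtain
$$\|G-g\|+\sigma[g_t]\le\sigma[g],\qquad[g_t]\le\vartheta[g],\quad\vartheta=\frac{2^{-\alpha}}{1-2\eta}<1.\tag{3.6}$$
The first inequality gives $g_0,g_1\in\mathcal H_k$. In particular $1/b\le G\le b$, so (3.5) is exactly (3.3) with $\gamma=(\mathcal EG)(y^*)$. By induction, the scheme of depth $k$ realizes every $g\in\mathcal H_k$.

For $d>2$ we also need to know how the initial matrix depends on $g$. Iterating $g\mapsto(g_0,g_1)$ defines functions $g_v$ for words $v$ of length at most $k$. The matrix depends on $g$ only through the parameters $c$ of the fillers. Each of them is a Lipschitz function of one $g_v$, with an absolute constant.

Let $g,\tilde g\in\mathcal H_k$ satisfy $[g],[\tilde g]\le M$, and put $\Delta=\|g-\tilde g\|$. By (3.5), one step at most doubles distances. Now let $v=ww'$, where $w$ has length $j$. Summing the first inequality in (3.6) along $w'$ shows that $g_v$ differs from $g_w(w'\,\cdot)$ by at most $\sigma[g_w]\le\vartheta^j$. Thus, for all $v$ and $j$,
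$$\|g_v-\tilde g_v\|\le2^j\Delta+2\vartheta^j.$$
For small $\Delta$ we choose $2^j$ of order $\Delta^{-1/2}$. Together with (3.1), this yields the following result.

**Theorem 3.1.** *Let $0<\alpha\le1$, $b\ge2$, $M\ge1$. There are a number $L$ satisfying (3.4) and, for every $k$, a scheme of depth $k$ that realizes all*
$$g:\{0,1\}^k\to[2/b,b/2]\quad\text{with}\quad[g]\le M.$$
*The initial matrices $Z^g$ have four columns and entries in $[1/(4L),2L]$. The map $g\mapsto Z^g$ is Hölder continuous in the maximum norms, with exponent and constant independent of $k$.*

## 4. Attainable coefficients

### 4.1. Diagonal matrices

Let $\Sigma=\{0,1\}^{\mathbb N}$, with distance $2^{-j}$ between sequences whose longest common prefix has length $j$. We show that a Hölder continuous table on $\Sigma^d$ is generated by a finite table. The infinite label sets are removed one at a time.

Say that a table has *type* $q$, $0\le q<d$, if the following conditions hold.

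- $X_1=\dots=X_q=\Sigma$, and $X_{q+1},\dots,X_{d-1}$ are finite.
- Only $A_{dd}$ depends on the first $q$ labels.
- $A_{dd}$ is Hölder continuous in these labels, uniformly in the others.

Let $A$ have type $q\ge1$. Denote by $\xi$ a label of direction $d$, and by $w$ the labels of the directions other than $q$ and $d$. For $y\in\{0,1\}^k$, put
$$g(y)=1/A_{dd}(w,y00\ldots,\xi),\qquad g'(y)=A_{qq}(w,\xi).$$
All these functions satisfy the assumptions of Theorem 3.1 with common $\alpha,b,M$.

Define a new table as follows. Its labels of direction $q$ are the four initial columns $i$. Its labels of direction $d$ are the triples $(\xi,k,j)$, where $j$ is an initial row of the scheme of depth $k$. Its $qq$ entry is $Z^{g'}(i,j)$ and its $dd$ entry is $1/Z^g(i,j)$. The other entries are those of $A$ at $(w,\xi)$.

The weights of the scheme do not depend on $w$ or $\xi$, so we can perform its mixings in this table. They reproduce $g$ and $g'$. The other entries do not depend on $(i,j)$ and remain unchanged. Letting $k\to\infty$ and using (H1), we see that the new table generates $A$.

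The new table has type $q-1$. Indeed, $g'$ does not depend on the first $q-1$ labels, and $Z^g$ is Hölder continuous in them by Theorem 3.1. After $q$ steps we reach type $0$, to which Theorem 2.2 applies.

This settles Hölder tables on $\Sigma^d$ in which only $A_{dd}$ varies. By symmetry, it settles those in which any single entry varies. For a general Hölder table, the vector $z=(1/A_{11},A_{22},\dots,A_{dd})$ is the mean of the $d$ vectors
$$(\varepsilon,\dots,\varepsilon,\ dz_p-(d-1)\varepsilon,\ \varepsilon,\dots,\varepsilon),\qquad p=1,\dots,d,$$
where the variable entry is in position $p$. They are positive for a small constant $\varepsilon>0$. Hence the fields of $A$ are limits of layers of fields of $d$ tables already treated, and Lemma 2.1 applies.

Finally, distributing binary digits among coordinates gives a Hölder map of $\Sigma$ onto $[0,1]^N$. Measurable maps into $[0,1]^N$ are limits almost everywhere of step functions. We obtain the following statement.

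**Theorem 4.1.** *Let $F$ be a Hölder continuous map from $([0,1]^N)^d$ to positive definite diagonal matrices. Then the family of all fields $F(\phi_1(x_1),\dots,\phi_d(x_d))$ with measurable $\phi_p:(0,1)\to[0,1]^N$ is finitely generated.*

### 4.2. General matrices

Theorem 4.1 allows oblique oscillations, because the fractional part of $n_px_p/\epsilon$ may be included in $\phi_p(x_p)$. Recall that $1+c\cos2\pi t$, $0\le c<1$, has mean $1$ and harmonic mean $\sqrt{1-c^2}$. We use this in two ways.

First, let $n$ be a unit vector and let $t:\overline\Omega\to(0,1)$ be Hölder continuous. The coefficients
$$1+\sqrt{2t(x)-t(x)^2}\,\cos(2\pi n\cdot x/\epsilon),\qquad\epsilon>0,$$
form a finitely generated family. By (H3) in rotated coordinates, their limit is $\mathbb I-t(x)\,n\otimes n$.

Second, let $m_1,\dots,m_d$ be an orthonormal basis. The coefficients $c_0\prod_i(1+c_i\cos(2\pi m_i\cdot x/\epsilon))$ form a finitely generated family. By (2.2), their limit has eigenvectors $m_i$ and eigenvalues $c_0\sqrt{1-c_i^2}$. Every constant positive definite matrix arises in this way.

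Now let $A$ be any Hölder continuous field. The map (2.1) is a diffeomorphism of the positive definite matrices onto an open convex set $\mathcal C$. Put $J=d(d+1)/2$ and choose unit vectors $n^1,\dots,n^J$ such that the matrices $n^j\otimes n^j$ form a basis of the symmetric matrices. Define
$$Y_j(t)=\mathbb I-t\,n^j\otimes n^j,\qquad\Phi(t_1,\dots,t_J)=\sum_j\widehat{Y_j(t_j)}.$$
The derivative of $\Phi$ is invertible at $0$, and hence at some $t^0\in(0,1)^J$.

Given $x^0\in\overline\Omega$, take $\theta\in(0,1/J)$ so small that
$$\widehat Y_0:=\frac{\widehat A(x^0)-\theta\Phi(t^0)}{1-J\theta}\in\mathcal C.$$
By the inverse function theorem, near $x^0$ we have
$$\widehat A(x)=(1-J\theta)\widehat Y_0+\theta\sum_j\widehat{Y_j(t_j(x))}\tag{4.1}$$
with Hölder functions $t_j$ taking values in $(0,1)$.

Divide $\Omega$ into finitely many cubes, on the closure of each of which such a representation holds. Extend the $t_j$ by composing them with the projection onto the cube. By (4.1) and (H3), on each cube $A$ is a limit of layers of the fields $Y_0$ and $Y_j(t_j(x))$. These fields are finitely generated. For any layer thickness, each of them occupies a single product set. Lemma 2.1 and Theorem 2.2 now yield the main result.

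**Theorem 4.2.** *Let $d\ge2$, and let $A$ be a Hölder continuous map from $\overline\Omega$ to symmetric positive definite matrices. Then there are $\lambda>0$, $K<\infty$, and positive step functions $a_p^{(n)}$ such that the coefficients*
$$a^{(n)}(x)=\lambda+a_1^{(n)}(x_1)\cdots a_d^{(n)}(x_d)$$
*take values in $[\lambda,K\lambda]$ and H-converge to $A$.*

### 4.3. The contrast for $d=2$

For $d=2$ a single step of Sect. 4.1 suffices, and $g'$ need not be constant. Let $F$ satisfy (1.3). Encode $x_1$ by its binary digits and apply Theorem 3.1 to $F$ and $1/F$, with $b=4$ and $M=1$. Then $F$ is an H-limit of fields of a table with four columns and entries in $[1/(4L),4L]$.

We replace this table by a scalar one. Split each row and each column into two labels marked $\pm$. If the entries of a diagonal matrix are $h\le m$, then
$$a_\pm=m\pm\sqrt{m^2-mh}\in[h/2,2m]$$
have arithmetic mean $m$ and harmonic mean $h$. Assign them according to the sign of the column if $A_{11}\le A_{22}$, and according to the sign of the row otherwise. Mixing the signs equally restores the matrix.

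The scalar table has eight columns, so its fields have rank at most $8$. Their contrast is at most $64L^2$. Alternatively, we may apply Theorem 2.2 to the table with four columns. In view of (3.4), this gives the upper bounds.

**Theorem 4.3.** *For $d=2$ and $0<\alpha\le1$,*
$$K_8(\alpha)\le C\alpha^{-2}\log^2(2/\alpha),\qquad K_2(\alpha)\le(2/\alpha)^\kappa,$$
*where $C$ and $\kappa$ are absolute constants.*

**Remark 4.4.** Take $k=\lceil\log_2n\rceil$, $\alpha=1/k$ and $M=2$. The same argument attains an arbitrary pattern with values in $[1,2]$ on an $n\times n$ grid. It uses rank $8$ and contrast $O((\log n\log\log n)^2)$, or rank $2$ and contrast polylogarithmic in $n$.

## 5. Lower bounds

### 5.1. General estimate

We derive a condition that every $A\in\mathcal G(R,K)$ must satisfy. The argument follows the perturbation method of Meyers [12], with Schatten norms in place of Lebesgue norms. As in [10], the convergence of an iteration is balanced against the growth of rank. Constants in this subsection depend only on $d$.

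Write $x=(x_1,x')$. Regard a function in $L^2(\Omega;\mathbb C^m)$ as the kernel of an operator from $L^2((0,1)^{d-1};\mathbb C^m)$ to $L^2(0,1)$. Let $\|\cdot\|_{S_p}$ be the $\ell^p$ norm of its singular values. For $p=2$ this is the $L^2$ norm. For $1<p\le2$ it is lower semicontinuous under weak convergence in $L^2$.

Let $a$ have rank at most $R$ and values in $[1,K]$. The sections $a(x_1,\cdot)$ lie in a subspace of $L^\infty$ of dimension at most $R$. Choose an Auerbach basis $w_i$ of this subspace, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $a=\sum v_i(x_1)w_i(x')$ with $|v_i|\le K$, and therefore
$$\|aV\|_{S_{4/3}}\le RK\|V\|_{S_{4/3}}.\tag{5.1}$$

Let $\Gamma$ be the orthogonal projection onto $\nabla H^1_0(\Omega)$. Expand the $i$-th component of a vector function in cosines of $x_i$ and sines of the other variables. Then $\Gamma$ annihilates the modes with a zero index and multiplies the others by the matrix $(k_ik_j/|k|^2)$. With $t=k_1/|k'|$, each entry of this matrix is one of
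$$\frac{t^2}{1+t^2},\qquad\frac t{1+t^2},\qquad\frac1{1+t^2},$$
times a function of $k'$ bounded by one.

These three functions have bounded variation. Each is therefore a constant plus an integral, with respect to a finite signed measure in $s$, of the indicators of $\{k_1>s|k'|\}$. After ordering the indices, multiplication by such an indicator is a triangular truncation. By Macaev's theorem, triangular truncations are uniformly bounded in $S_p$ for each $1<p<\infty$ (see [5, Ch. III]). Hence $\Gamma$ is bounded in $S_{4/3}$.

Put
$$\mathbb B=\Gamma\,\frac{K+1-2a}{K-1}\,\Gamma,\qquad\rho=\frac{\sqrt K-1}{\sqrt K+1}\le e^{-2/\sqrt K}.$$
The operator $\mathbb B$ is a self-adjoint contraction in $L^2$. The Chebyshev polynomials satisfy $1+2\sum_{j\ge1}\rho^jT_j(z)=(1-\rho^2)/(1-2\rho z+\rho^2)$ on $[-1,1]$. Consequently, the solution $u\in H^1_0$ of $\operatorname{div}(a\nabla u)=\operatorname{div}V$ is given by
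$$\nabla u=K^{-1/2}\Big(\Gamma V+2\sum_{j\ge1}\rho^jT_j(\mathbb B)\Gamma V\Big).\tag{5.2}$$

Let $\|V\|_{S_{4/3}}\le1$. Then $\|T_j(\mathbb B)\Gamma V\|_{S_2}\le1$. By (5.1) and the three-term recurrence, $\|T_j(\mathbb B)\Gamma V\|_{S_{4/3}}\le(C_0R)^{j+1}$ for some $C_0\ge3$. Set
$$\theta=\frac1{\sqrt K\log(C_0R)},\qquad\frac1p=\frac12+\frac\theta4.\tag{5.3}$$
Hölder's inequality gives $\|T_j(\mathbb B)\Gamma V\|_{S_p}\le e^{(j+1)/\sqrt K}$. Summing (5.2), we find
$$\|\nabla u\|_{S_p}\le4e.\tag{5.4}$$
By lower semicontinuity, (5.4) remains true if $a$ is replaced by an H-limit $A$ of such coefficients.

It remains to recover $A$ from the solutions. Let $u_N$ correspond to $A$ and $V_N=(e^{iNx_1},0,\dots,0)$, which has norm one in $S_{4/3}$. Since $V_N\rightharpoonup0$ as $N\to\infty$, we have $u_N\to0$ weakly in $H^1_0$ and strongly in $L^2$.

Let $U$ be a weak limit of a subsequence of $e^{-iNx_1}\nabla u_N$. For $j\ge2$ we have $U_j=\lim\partial_j(e^{-iNx_1}u_N)=0$. Testing the equation with $\varphi e^{-iNx_1}/N$, $\varphi\in C_0^\infty(\Omega)$, gives $(AU)_1=1$ in the limit. Thus $U_1=1/A_{11}$. Multiplication by $e^{-iNx_1}$ preserves singular values, so (5.4) yields the following result.

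**Theorem 5.1.** *If $A\in\mathcal G(R,K)$, then $1/A_{11}\in S_p$, where $p<2$ is defined by (5.3).*

### 5.2. Examples

Continuous convolution kernels that belong to no $S_p$ with $p<2$ go back to Carleman. We use a quantitative version based on the Rudin–Shapiro polynomials [16]. For each $k\ge1$ there are signs such that
$$h_k(t)=2^{-k/2}\sum_{2^k\le j<2^{k+1}}\pm\cos2\pi jt$$
satisfies $|h_k|\le\sqrt2$. By Bernstein's inequality,
$$|h_k(t)-h_k(t')|\le C\min\{1,2^k|t-t'|\}.\tag{5.5}$$
For $c_k\ge0$ with $\sum c_k\le1/6$, define
$$h=\sum_kc_kh_k,\qquad F(x)=\big(\tfrac34+h(x_1-x_2)\big)^{-1}\in[1,2].$$
The singular values of a periodic convolution kernel are the moduli of its Fourier coefficients. Thus $1/F$ has $2^{k+1}$ singular values equal to $c_k2^{-k/2-1}$. By Theorem 5.1,
$$F\in\mathcal G(R,K)\quad\Longrightarrow\quad\sup_kc_k2^{k\theta/4}<\infty.\tag{5.6}$$

*Example 1. Hölder coefficients.* Let $c_k=ck^{-2}2^{-\alpha k}$ with a small absolute constant $c$. By (5.5) and the inequality $\min\{1,z\}\le z^\alpha$, the function $F$ satisfies (1.3). Condition (5.6) requires $\theta\le4\alpha$, that is, $\sqrt K\log(C_0R)\ge1/(4\alpha)$.

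*Example 2. Weaker moduli of continuity.* Let $\omega$ be a concave modulus of continuity that is not $O(t^\alpha)$ as $t\to0$ for any $\alpha>0$. Then there are increasing integers $k_j\ge j^2$ with $\omega(2^{-k_j})\ge2^{-k_j/j}$. Put $c_{k_j}=c\,2^{-j}\omega(2^{-k_j})$, and let the other $c_k$ vanish.

Concavity gives $\omega(2^{-k})\min\{1,2^kt\}\le\omega(t)$. Hence $F$ has modulus $\omega$ if $c$ is small. On the other hand, $c_{k_j}\ge c\,2^{-2k_j/j}$, so the supremum in (5.6) is infinite for every $\theta>0$.

Combining the examples with Theorems 4.2 and 4.3, we obtain the following result.

**Theorem 5.2.** *(a) Let $d\ge2$, and let $\omega$ be a concave modulus of continuity. All fields with modulus $\omega$ belong to $\bigcup_{R,K}\mathcal G(R,K)$ if and only if $\omega(t)=O(t^\alpha)$ as $t\to0$ for some $\alpha>0$. In that case $R=2$ suffices. Otherwise there is a scalar counterexample.*

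*(b) For $d=2$, $R\ge2$ and $0<\alpha\le1$, we have $K_R(\alpha)\ge c\,\alpha^{-2}\log^{-2}(2R)$. For $R\ge8$ the two-sided estimate (1.4) holds.*

## 6. Consequences for rank structured methods

### 6.1. Modulated periodic structures

Our laminates use many scales. If a small error is allowed, they can be placed inside one period, which gives modulated periodic coefficients of the kind considered in [9].

Let $A$ and $a^{(n)}$ be as in Theorem 4.2, and let $\gamma>0$. Divide $\Omega$ into $m^d$ equal cubes $Q$. The periodic homogenized matrix of $A|_Q$ lies between the harmonic and arithmetic means of $A$ on $Q$. For large $m$ it is therefore within $\gamma/2$ of $A(x)$ for all $x\in Q$.

By (H2), applied to the cell problems, the periodic homogenized matrices of $a^{(n)}|_Q$ converge to that of $A|_Q$. Fix $n$ so that the difference is at most $\gamma/2$ on all cubes. Define
$$b_p(x_p,y_p)=a_p^{(n)}\big((\lfloor mx_p\rfloor+y_p)/m\big),\qquad0\le y_p<1,$$
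and extend these functions periodically in $y_p$. This proves the next statement.

**Corollary 6.1.** *For every Hölder continuous field $A$ there are $\lambda$ and $K$ with the following property. For each $\gamma>0$, some modulated periodic coefficient $\lambda+\prod_pb_p(x_p,x_p/\epsilon)$ with values in $[\lambda,K\lambda]$ has a homogenized matrix within $\gamma$ of $A$ in $L^\infty(\Omega)$.*

Thus rank two alone does not make the homogenized operator simple enough to serve as a preconditioner.

### 6.2. Low-rank approximation of the solution

Let $d=2$. Denote by $E_r(u)$ the $L^2$ distance from $u$ to the sums of $r$ products of univariate $L^2$ functions. Truncating the sine series in $x_1$ gives, for any coefficient $a\ge\lambda$,
$$E_r(u)\le\frac{\|\partial_1u\|_{L^2}}{\pi(r+1)}\le\frac{C\|f\|_{L^2}}{\lambda r}.\tag{6.1}$$
We compare this with what can happen for coefficients (1.2).

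Let $0\ne f\in C^\infty(\overline\Omega)$ and $0<\alpha<1$. Let $u_0\in H^1_0$ solve $-\Delta u_0=f$. Choose an interior point where $\nabla u_0\ne0$, and let $l$ be the affine Taylor polynomial of $u_0$ there. Let $Q$ be the square of small side $s$ centered at this point. Take a smooth cutoff $\chi$ that equals one on $Q$, is supported in $2Q$, and satisfies $|\nabla\chi|\le C/s$.

By Bernstein's inequality, $h=\sum_k2^{-(1+\alpha)k}h_k$ belongs to $C^{1,\alpha}$. Set
$$u=u_0+\chi\cdot\big(l-u_0+s^2h((x_1-x_2)/s)\big).$$
Then $\nabla(u-u_0)=O(s)$. For small $s$, the product $\nabla u\cdot\nabla u_0$ is therefore bounded below by a positive constant on $3Q$. On $3Q$ define $A$ by the BFGS update formula
$$A=\mathbb I-\frac{\nabla u\otimes\nabla u}{|\nabla u|^2}+\frac{\nabla u_0\otimes\nabla u_0}{\nabla u\cdot\nabla u_0},$$
and put $A=\mathbb I$ elsewhere. This field is Hölder continuous and positive definite, and $A\nabla u=\nabla u_0$. Hence $u$ solves (1.1) with coefficient $A$. By Theorem 4.2, it is an $L^2$ limit of solutions with coefficients (1.2).

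On $Q$, the function $u$ is a rescaled convolution kernel plus $l$, which has rank at most two. Choose $k$ with $r+2\le2^k<2(r+2)$. The best approximation of rank $r+2$ to this kernel omits at least $2^k$ of the singular values produced by $h_k$. Therefore $E_r(u)\ge\frac12s^32^{-(1+\alpha)k}$. Since $E_r$ is continuous in $L^2$, we arrive at the following result.

**Corollary 6.2.** *Let $d=2$, $0\ne f\in C^\infty(\overline\Omega)$ and $0<\alpha<1$. There are $c>0$ and a sequence of coefficients (1.2), with common bounds depending on $f$ and $\alpha$, whose solutions satisfy*
$$\lim_{n\to\infty}E_r(u^{(n)})\ge c\,r^{-1-\alpha}\qquad\text{for every }r\ge1.$$

This applies in particular to the rank one right-hand side $\sin2x_1\sin2x_2$ used in [9].

## 7. Conclusions

Scalar structures of rank two homogenize to arbitrary Hölder continuous anisotropic media, provided that the contrast is large enough. No weaker concave modulus of continuity has this property at any bounded rank. Hence the rank of the coefficient alone implies neither a simple averaged operator nor, for $d=2$, a better exponent in (6.1).

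These results do not affect the contraction theorem or the a posteriori estimates of [9]. They also say nothing against fast decay of singular values for a fixed periodic cell, as observed there. They show that a rank estimate with exponential decay must involve properties of the univariate factors, or at least a restriction on the contrast.

Our contrasts are large. In particular, the exponent $\kappa$ in Theorem 4.3 has not been optimized. We do not know whether the logarithm in the upper bound (1.4) is necessary, whether $K_2(\alpha)=\alpha^{-2+o(1)}$, or how the optimal contrast grows for $d>2$.
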